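\documentclass[onecolumn,10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\tz}{\widetilde{z}}
\allowdisplaybreaks

\begin{document}

\title{How Large Is Too Large: The Exact Learning-Rate Threshold of VR-SGD, and Reaching $2/L$ with a Relaxed Snapshot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
VR-SGD is the variant of SVRG that takes the average of an epoch as the next snapshot and the last iterate as the next starting point. It was introduced to allow large learning rates $\eta$, but its analysis needs $\eta<1/(5L)$, and the best general guarantees for related methods stop at $1/(2L)$. We determine the exact threshold. We study the family in which the snapshot moves a fraction $\theta\in(0,1]$ of the way to the epoch average, so that $\theta=1$ is VR-SGD. If $\eta L+\theta<2$, the method converges linearly on every strongly convex composite problem once the epochs are long enough. If $\eta L+\theta>2$, there are smooth strongly convex problems on which its expected error grows exponentially for all large epoch lengths. Hence the threshold of VR-SGD is exactly $1/L$, and relaxing the snapshot opens the whole range $(0,2/L)$ of gradient descent. For every $\eta<2/L$ and a suitable $\theta$, we also prove linear convergence with short epochs, and an $\mathcal{O}(1/S)$ rate over $S$ epochs without strong convexity. The extra assumption on the iterates in the original analysis is not needed.
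\end{abstract}}
\maketitle

\section{Introduction}
We consider the composite finite-sum problem
\begin{equation}\label{prob}
\min_{x\in\R^d}F(x):=f(x)+g(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),
\end{equation}
where every $f_i$ is convex and $L$-smooth and $g$ is a convex regularizer. Ridge regression, the Lasso and regularized logistic regression all have this form. Our question is how large a constant learning rate a variance reduced method can use on all such problems.

\subsection{Gradient Descent and SGD}
For proximal gradient descent the answer is classical. It converges for every $\eta<2/L$, and it diverges on $\frac L2\|x\|^2$ for every $\eta>2/L$. Stochastic gradient descent (SGD) evaluates one component per step and is much cheaper. With a constant learning rate, however, it generally reaches only a neighborhood of the solution.

\subsection{Variance Reduced SGD}
SVRG~\cite{svrg} and Prox-SVRG~\cite{prox} remove this error by using the estimator
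\begin{equation}\label{est}
v=\nabla f_i(x)-\nabla f_i(\tx)+\nabla f(\tx),
\end{equation}
where the snapshot $\tx$ is refreshed after each epoch of $m$ steps. Shang~\cite{shang} proposed VR-SGD, in which the new snapshot is the average of the epoch and the new starting point is its last iterate. Experiments in~\cite{shang,tkde} use learning rates as large as $6/(5L)$ and $8/(5L)$, and the averaging is credited for this.

The theory in~\cite{shang} covers much less. With one sample per step, it gives an $\mathcal{O}(1/S)$ rate for convex problems and a linear rate for strongly convex ones, and both need $\eta<1/(5L)$. The linear rate also needs $m=\Omega(L/\mu)$, where $\mu$ is the strong convexity constant. It further needs the hypothesis $\E[F(x^s_0)-F^*]\le C\,\E[F(\tx^{s-1})-F^*]$ on the iterates~\cite[Assumption 3]{shang}, which is not proved there.

\subsection{Our Contributions}
We add one parameter $\theta\in(0,1]$ and update the snapshot by $\tx^s=(1-\theta)\tx^{s-1}+\frac\theta m\sum_{k=1}^mx^s_k$. The line
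\[
\eta L+\theta=2
\]
turns out to separate convergence from divergence.
\begin{itemize}
\item \emph{Below the line}, the method converges linearly on strongly convex problems for all sufficiently large $m$, with no hypothesis on the iterates (Theorem~\ref{thm:long}).
\item \emph{Above the line}, it diverges in expectation on a smooth strongly convex problem for all sufficiently large $m$, including the usual choice $m=2n$ (Theorem~\ref{thm:div}). So the threshold of unmodified VR-SGD is $1/L$, and the larger rates used in practice are not safe on all convex problems.
\item \emph{Every $\eta<2/L$ can be used with short epochs.} If $\eta L+8\theta\le2$ and $m\ge60$, we obtain an $\mathcal{O}(1/S)$ rate for convex problems and a linear rate for strongly convex ones (Theorems~\ref{thm:cvxL} and~\ref{thm:short}). If each epoch starts from the snapshot, both rates hold for every $m\ge2$ on the whole region below the line (Theorems~\ref{thm:cvxS} and~\ref{thm:short}).
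\end{itemize}
The improvement is in the range of learning rates, which is now the largest possible for this family. The rates are those of non-accelerated methods, and we have not optimized the numerical constants.

\section{Preliminary and Related Work}
Norms are Euclidean. We write $F^*=F(x^*)$ for a fixed minimizer $x^*$, and
\[
a:=\eta L,\qquad\lambda:=2-\eta L-\theta,\qquad N(x):=\frac{\|x\|^2}{2\eta},\qquad\Delta_s:=\E[F(\tx^s)]-F^*.
\]
We also use
\[
D(y,x):=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad V(x,y):=\frac1{2Ln}\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
\]

\subsection{Basic Assumptions}
\begin{assumption}[Smoothness]\label{as1}
Each $f_i$ is convex with an $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $F$ has a minimizer $x^*$.
\end{assumption}
\begin{assumption}[Strong convexity]\label{as2}
$F$ is $\mu$-strongly convex for some $\mu>0$.
\end{assumption}
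By~\cite[Theorem 2.1.5]{nesterov}, Assumption~\ref{as1} gives
\begin{equation}\label{basic}
\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le V(x,y)=V(y,x)\le D(y,x)\le\frac L2\|x-y\|^2 .
\end{equation}
We use Assumption~\ref{as2} only in the form
\begin{equation}\label{qg}
\eta\mu\,N(x-x^*)\le F(x)-F^*.
\end{equation}

\subsection{Related Work}
\label{sec:related}
The contraction factors in~\cite{svrg} and~\cite{prox} are below one only if $\eta<1/(4L)$ and $\eta<1/(8L)$, respectively. Sebbouh et al.~\cite{free} combine the last-iterate start with a snapshot whose weights depend on $\mu$ (see also~\cite{ksvrg}). They allow any $m$ and $\eta\le1/(6L)$. For loopless SVRG, Morin and Giselsson~\cite[Corollary 5.4]{morin} allow $\eta<2/(4L-3\mu)$, which tends to $1/(2L)$ on ill-conditioned problems. Lei, Wang and Yuan~\cite[Theorem 5.1]{lei} reach $\eta<1/(2L)$ on smooth convex problems, with the last-iterate start and a randomly chosen iterate as the snapshot. These are the widest ranges that we have found in the literature for general convex components. Accelerated methods~\cite{katyusha,mig} have better oracle complexity, but their large steps act on an auxiliary sequence and not on the points where gradients are evaluated.

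Several of our tools are borrowed. Bounding the variance by a Bregman divergence to the snapshot, and cancelling it by comparing the iterate with the snapshot, comes from the analyses of Katyusha~\cite{katyusha} and MiG~\cite{mig}. Using earlier iterates as comparison points is the device of Shamir and Zhang~\cite{shamir}. Moving only part of the way to a new point is the Krasnosel'ski\u{\i}--Mann relaxation~\cite{bc}, which also appears in Lookahead~\cite{lookahead}. To our knowledge, the boundary $\eta L+\theta=2$ and the divergence construction are new.

\section{VR-SGD with a Relaxed Snapshot}
\subsection{The Algorithm}
Algorithm~\ref{alg} states the method, with $\mathrm{Prox}_{\eta,g}(y):=\arg\min_x\{g(x)+N(x-y)\}$. It has two possible starting rules. Start~L with $\theta=1$ is VR-SGD with Option~II of~\cite{shang}, and Start~S with $\theta=1$ is Prox-SVRG. A smooth regularizer treated by a gradient step, as in~\cite{shang}, is covered by adding it to each $f_i$ and setting $g\equiv0$.

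\begin{algorithm}[t]
\caption{VR-SGD with a relaxed snapshot}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\eta>0$, $\theta\in(0,1]$, epoch length $m\ge2$, and $x^1_0=\tx^0\in\mathrm{dom}\,g$.
\FOR{$s=1,2,\ldots$}
\STATE Compute $\nabla f(\tx^{s-1})$;
\FOR{$k=0,\ldots,m-1$}
\STATE Draw $i$ uniformly from $\{1,\ldots,n\}$, independently of the past;
\STATE $x^s_{k+1}=\mathrm{Prox}_{\eta,g}\big(x^s_k-\eta[\nabla f_i(x^s_k)-\nabla f_i(\tx^{s-1})+\nabla f(\tx^{s-1})]\big)$;
\ENDFOR
\STATE $\tx^s=(1-\theta)\tx^{s-1}+\frac\theta m\sum_{k=1}^mx^s_k$;
\STATE Start L: $x^{s+1}_0=x^s_m$, \quad or \quad Start S: $x^{s+1}_0=\tx^s$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Complexity Analysis}
An epoch uses $n+2m$ component gradients and $\mathcal{O}(d)$ memory, as in VR-SGD. The relaxation adds one vector operation per epoch. For any $\eta<2/L$ we may take $\theta=(2-\eta L)/8$ and $m=\max\{2n,60\}$, neither of which depends on $\mu$. On strongly convex problems, Theorem~\ref{thm:short} then gives accuracy $\epsilon$ after $\mathcal{O}\big((n/\theta^2+1/(\eta\mu))\log(1/\epsilon)\big)$ component gradients.

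\section{Convergence Analysis}
\label{sec:conv}
Assumption~\ref{as1} and $a<2$ hold throughout this section. We begin with a standard fact.

\begin{lemma}[3-point property, \cite{lan}]\label{lem:3pt}
Let $r$ be proper, closed and convex, and let $x^+$ minimize $r(\cdot)+N(\cdot-x)$. Then $r(x^+)+N(x^+-x)+N(x^+-u)\le r(u)+N(x-u)$ for every $u$.
\end{lemma}

Fix an epoch $s$, and write $w=\tx^{s-1}$, $w^+=\tx^s$ and $x_k=x^s_k$. Let
\[
\ell(y):=F(y)-D(y,w)=f(w)+\langle\nabla f(w),y-w\rangle+g(y).
\]
This function is convex, and $\ell(w)=F(w)$.

\begin{lemma}[One step]\label{lem:step}
Let $\E_k$ be the expectation over the index drawn at step $k$. For every $u\in\mathrm{dom}\,g$ determined before that draw,
\[
\E_k[\ell(x_{k+1})+N(x_{k+1}-u)]+D(x_k,w)\le F(u)+N(x_k-u)+aV(x_k,w)-D(u,x_k).
\]
\end{lemma}
\begin{proof}
Put $p=\nabla f_i(x_k)-\nabla f_i(w)$. The point $x_{k+1}$ minimizes $\ell(\cdot)+\langle p,\cdot\rangle+N(\cdot-x_k)$. By Lemma~\ref{lem:3pt} and Young's inequality,
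\begin{align*}
\ell(x_{k+1})+N(x_{k+1}-u)&\le\ell(u)+N(x_k-u)+\langle p,u-x_k\rangle+\langle p,x_k-x_{k+1}\rangle-N(x_{k+1}-x_k)\\
&\le\ell(u)+N(x_k-u)+\langle p,u-x_k\rangle+\tfrac\eta2\|p\|^2 .
\end{align*}
We have $\frac\eta2\E_k\|p\|^2=aV(x_k,w)$ and $\E_k\langle p,u-x_k\rangle=D(u,w)-D(u,x_k)-D(x_k,w)$. It remains to use $\ell(u)+D(u,w)=F(u)$.
\end{proof}

With $u=w$, the last two terms of Lemma~\ref{lem:step} are at most $(a-1)V(x_k,w)$, which is harmless only for $a\le1$. The next lemma shows that a relaxed snapshot recovers a further $(1-\theta)V(x_k,w)$ from the gap in Jensen's inequality. The parameter $T$ serves only to handle the last iterate.

\begin{lemma}[Relaxed snapshot]\label{lem:snap}
Let $T>0$ satisfy $\theta(m-1+T)\le m$, and put $\theta_T:=\theta(m-1)/(m-\theta T)\in(0,1]$. Then
\[
\frac m\theta[F(w^+)-F(w)]+mF(w)\le\sum_{k=1}^{m-1}F(x_k)+\ell(x_m)+\frac aTN(x_m-w)-(1-\theta_T)\sum_{k=1}^{m-1}V(x_k,w).
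\]
\end{lemma}
\begin{proof}
Put $x'=w+(x_m-w)/T$, $q=\theta(m-1)/m$ and $p=1-q-\theta T/m\ge0$, so that $\theta_T=q/(p+q)$. Then
\[
w^+=pw+\frac\theta m\sum_{k=1}^{m-1}x_k+\frac{\theta T}mx'
\]
is a convex combination. Any convex combination $w^+=\sum_jp_jz_j$ satisfies $D(w^+,w)=\sum_jp_j[D(z_j,w)-D(z_j,w^+)]$. Dropping the term $-D(x',w^+)$, we get
\[
\frac m\theta D(w^+,w)\le\sum_{k=1}^{m-1}D(x_k,w)+TD(x',w)-\sum_{k=1}^{m-1}\Big[\frac pqD(w,w^+)+D(x_k,w^+)\Big].
\]
By~\eqref{basic}, $TD(x',w)\le\frac aTN(x_m-w)$. For vectors $y,y'$ and $c\ge0$ we have $c\|y\|^2+\|y'\|^2\ge\frac c{1+c}\|y+y'\|^2$. With~\eqref{basic}, this bounds the $k$-th bracket from below:
\[
\frac pqV(w,w^+)+V(x_k,w^+)\ge(1-\theta_T)V(x_k,w).
\]
Finally, convexity of $\ell$ gives $\frac m\theta[\ell(w^+)-F(w)]\le\sum_{k=1}^m[\ell(x_k)-F(w)]$. Add this inequality and use $F=\ell+D(\cdot,w)$.
\end{proof}

From now on, expectations are over the whole history. We write $\Delta=\Delta_{s-1}$, $\Delta^+=\Delta_s$, and
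\begin{gather*}
P=\E N(x_0-x^*),\qquad P^+=\E N(x_m-x^*),\qquad Q=\E N(w-x^*),\qquad R=\E N(x_0-w),\\
Y=\E N(x_m-w),\qquad\Sigma=\sum_{k=0}^{m-1}\E V(x_k,w),\qquad A_j=\sum_{k=j+1}^{m-1}\E[F(x_k)-F^*]+\E[\ell(x_m)-F^*].
\end{gather*}
Let $0\le j<m$, and let $u\in\mathrm{dom}\,g$ be determined before step $j$. Summing Lemma~\ref{lem:step} over $k=j,\ldots,m-1$ gives
\begin{equation}\label{sum}
A_j+\E N(x_m-u)\le\E\Big[(m-j)(F(u)-F^*)+N(x_j-u)-D(x_j,w)+\sum_{k=j}^{m-1}\big(aV(x_k,w)-D(u,x_k)\big)\Big].
\end{equation}
In particular, the choice $j=0$, $u=x^*$ yields
\begin{equation}\label{star}
A_0+P^+\le P+a\Sigma.
\end{equation}

\begin{lemma}[One epoch]\label{lem:epoch}
For every $T$ as in Lemma~\ref{lem:snap},
\begin{align}
\frac m\theta(\Delta^+-\Delta)+\Big(1-\frac aT\Big)Y+(2-a-\theta_T)\Sigma&\le R,\label{A}\\
\frac m\theta(\Delta^+-\Delta)+m\Delta+P^+&\le P+\frac aTY+a\Sigma.\label{B}
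\end{align}
If $\lambda>0$, then with $Z:=Y+2\Sigma$,
\begin{equation}\label{AB}
\frac m\theta(\Delta^+-\Delta)+\frac\lambda2Z\le R,\qquad\frac m\theta(\Delta^+-\Delta)+m\Delta+P^+\le P+Z.
\end{equation}
\end{lemma}
\begin{proof}
Put $V_0=\E V(x_0,w)$. Lemma~\ref{lem:snap} gives
\begin{equation}\label{J}
\frac m\theta(\Delta^+-\Delta)+m\Delta\le A_0+\frac aTY-(1-\theta_T)(\Sigma-V_0).
\end{equation}
By~\eqref{basic} and~\eqref{sum} with $j=0$, $u=w$, we have $A_0+Y\le m\Delta+R-V_0+(a-1)\Sigma$. Adding this to~\eqref{J} and dropping $-\theta_TV_0$ proves~\eqref{A}. Adding~\eqref{star} to~\eqref{J} proves~\eqref{B}.

For~\eqref{AB}, take $T=1/\theta$. This choice is admissible and gives $\theta_T=\theta$. Since $a+\theta=2-\lambda$, we have $a/T=a\theta\le(1-\lambda/2)^2\le1-\lambda/2$.
\end{proof}

\subsection{Convergence Properties for Non-Strongly Convex Problems}
\subsubsection{Starting from the Last Iterate}
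With Start~L, the term $R$ in~\eqref{A} does not telescope, because the snapshot moves between epochs. We control its next value $R^+:=\E N(x_m-w^+)$ by comparing $x_m$ with the earlier iterates of the epoch.

\begin{lemma}[Potential for Start L]\label{lem:pot}
Suppose $\eta L+8\theta\le2$ and $m\ge60$. Put $\Gamma=R+2\theta P$ and $\Theta=\frac{m(1+\theta)}\theta\Delta$, and define $\Gamma^+,\Theta^+$ from $R^+,P^+,\Delta^+$ in the same way. Then
\begin{align}
R^++\theta P^+&\le\Big(1-\frac{3\theta}4\Big)Y+\theta P+30\theta\Delta+4\theta\Sigma,\label{C}\\
\Gamma^++\Theta^+&\le\Gamma+\Theta-\theta\Big(\frac m2\Delta+\frac25Y+\frac45\Sigma\Big).\label{pot}
\end{align}
\end{lemma}
\begin{proof}
For $t\in(0,1]$, convexity of $\ell$ and~\eqref{basic} give
\[
F^*\le F(w+t(x_m-w))\le(1-t)F(w)+t\ell(x_m)+t^2aN(x_m-w).
\]
Taking $t=1/16$, we obtain $\E[F^*-\ell(x_m)]\le H:=15\Delta+Y/8$. Hence $A_j\ge-H$ for all $j$. For $1\le j<m$, inequality~\eqref{sum} with $u=x_j$ therefore yields
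\[
\E N(x_m-x_j)\le m\,\E[F(x_j)-F^*]+H+2\Sigma.
\]
Let $\bar x=\frac1m\sum_{j=1}^mx_j$. By convexity of $N$, and then by~\eqref{star},
\[
\E N(x_m-\bar x)\le\sum_{j=1}^{m-1}\E[F(x_j)-F^*]+H+2\Sigma\le A_0+2H+2\Sigma\le P-P^++2H+4\Sigma.
\]
Since $R^+\le(1-\theta)Y+\theta\,\E N(x_m-\bar x)$, this proves~\eqref{C}.

Now take $T=8/\theta$, which is admissible because $\theta\le1/4$ and $m\ge60$. Then $a/T\le\theta/4$ and $\theta_T\le\frac65\theta$, so $2-a-\theta_T\ge\frac{34}5\theta$. Inequality~\eqref{A} and $\theta$ times~\eqref{B} become
\begin{align*}
\tfrac m\theta(\Delta^+-\Delta)+(1-\tfrac\theta4)Y+\tfrac{34}5\theta\Sigma&\le R,\\
m(\Delta^+-\Delta)+\theta m\Delta+\theta P^+&\le\theta P+\tfrac\theta{16}Y+2\theta\Sigma.
\end{align*}
Add both to~\eqref{C}. The surplus is $\theta[(m-30)\Delta+\frac7{16}Y+\frac45\Sigma]$, which gives~\eqref{pot}.
\end{proof}

\begin{theorem}[Start L]\label{thm:cvxL}
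Suppose Assumption~\ref{as1} holds, $\eta L+8\theta\le2$ and $m\ge60$. Then Algorithm~\ref{alg} with Start~L satisfies
\[
\E\Big[F\Big(\frac1S\sum_{s=1}^S\tx^s\Big)\Big]-F^*\le\frac{2(1+\theta)\Delta_0}{\theta^2S}+\frac{2\|\tx^0-x^*\|^2}{\eta mS}.
\]
\end{theorem}
\begin{proof}
With Start~L, $\Gamma^+$ and $\Theta^+$ are the values of $\Gamma$ and $\Theta$ in the next epoch, and $R=0$ in the first epoch. Summing~\eqref{pot} over the epochs $1,\ldots,S+1$ gives
\[
\frac{\theta m}2\sum_{s=0}^S\Delta_s\le\frac{m(1+\theta)}\theta\Delta_0+\frac\theta\eta\|\tx^0-x^*\|^2.
\]
The claim follows from convexity of $F$.
\end{proof}

The same bound holds for the output rule of~\cite{shang}, which returns the better of this average and $\tx^S$. The relaxation affects only the first term, and the second term decreases as $\eta$ grows.

\subsubsection{Starting from the Snapshot}
\begin{theorem}[Start S]\label{thm:cvxS}
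Suppose Assumption~\ref{as1} holds and $\eta L+\theta<2$. For every $m\ge2$, Algorithm~\ref{alg} with Start~S satisfies $\Delta_s\le\Delta_{s-1}$ for all $s$, and
\[
\Delta_S\le\frac{64\Delta_0}{\theta\lambda^2S}+\frac{16\|\tx^0-x^*\|^2}{\theta\lambda\eta mS}.
\]
\end{theorem}
\begin{proof}
Here $R=0$ and $P=Q$. Put $G=\frac m\theta(\Delta-\Delta^+)$. The first inequality in~\eqref{AB} gives $G\ge\lambda Z/2\ge0$, which is the monotonicity. Moreover,
\[
Q-P^+\le\tfrac1\eta\E\langle w-x^*,w-x_m\rangle\le2\sqrt{QY}.
\]
Since $\lambda<2$, the second inequality in~\eqref{AB} gives $m\Delta\le G+Z+2\sqrt{QZ}\le4G/\lambda+\sqrt{8QG/\lambda}$. One of the last two terms is at least $m\Delta/2$. Hence, for every positive $\bar Q\ge Q$,
\begin{equation}\label{rec}
\Delta^+\le\Delta-\frac{\theta\lambda}{32}\min\Big\{4,\frac{m\Delta}{\bar Q}\Big\}\Delta.
\end{equation}

Next we bound $Q$. The maps $\mathrm{Prox}_{\eta,g}$ and $x\mapsto x-\eta\nabla f(x)$ are nonexpansive, the latter because $a<2$, and their composition fixes $x^*$. The estimator~\eqref{est} at $x_k$ is unbiased with variance at most $2LV(x_k,w)$. Therefore
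\[
\E_kN(x_{k+1}-x^*)\le N(x_k-x^*)+aV(x_k,w),
\]
and $\E N(x_k-x^*)\le Q+2\Sigma$ for all $k$. By convexity,
\[
\E N(w^+-x^*)\le Q+\theta Z\le Q+\frac{2m}\lambda(\Delta-\Delta^+).
\]
Thus $\bar Q:=N(\tx^0-x^*)+2m\Delta_0/\lambda$ bounds $Q$ in every epoch.

We may assume $\Delta_S>0$. Then $\bar Q>0$ and $m\Delta/\bar Q\le1$, so~\eqref{rec} reads $\Delta^+\le\Delta-c\Delta^2$ with $c=\theta\lambda m/(32\bar Q)$. It follows that $1/\Delta^+\ge1/\Delta+c$ in the first $S$ epochs, and so $\Delta_S\le1/(cS)$.
\end{proof}

\subsection{Convergence Properties for Strongly Convex Problems}
The following lemma takes the place of~\cite[Assumption 3]{shang}. It is proved in Appendix~A.

\begin{lemma}[Distance of the last iterate]\label{lem:dist}
Under Assumptions~\ref{as1} and~\ref{as2}, with $c=(2-a)\eta\mu/32$,
\[
P^+\le(1+c)^{-m}P+\frac{512}{(2-a)^2\eta\mu}\Delta.
\]
\end{lemma}

\begin{theorem}[Long epochs]\label{thm:long}
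Suppose Assumptions~\ref{as1} and~\ref{as2} hold, $\eta L+\theta<2$, and
\[
m\ge\frac{2\cdot10^4}{\lambda(2-\eta L)^2\eta\mu}.
\]
Then Algorithm~\ref{alg} with Start~L satisfies $\Delta_s\le2(1-\theta\lambda/8)^s\Delta_0$ for all $s$.
\end{theorem}
\begin{proof}
Combine the two inequalities in~\eqref{AB} with weights $1-\lambda/4$ and $\lambda/4$. The terms in $Z$ can be dropped, since $\frac\lambda2(1-\frac\lambda4)\ge\frac\lambda4$. Using $R\le2P+2Q$, we obtain
\[
\frac m\theta\Delta^+\le\Big(1-\frac{\theta\lambda}4\Big)\frac m\theta\Delta+2P+2Q.
\]
The condition on $m$ gives $mc\ge3$, so $(1+c)^{-m}\le1/4$. By~\eqref{qg}, $Q\le\Delta/(\eta\mu)$. Lemma~\ref{lem:dist} now yields
\[
4P^++2Q\le P+\frac{2056}{(2-a)^2\eta\mu}\Delta\le P+\frac{\lambda m}8\Delta.
\]
Adding the two displays, and using $\theta\lambda\le2$,
\[
\frac m\theta\Delta^++4P^+\le\Big(1-\frac{\theta\lambda}8\Big)\frac m\theta\Delta+3P\le\Big(1-\frac{\theta\lambda}8\Big)\Big(\frac m\theta\Delta+4P\Big).
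\]
In the first epoch, $4P\le4\Delta_0/(\eta\mu)\le m\Delta_0/\theta$. Iterating completes the proof.
\end{proof}

For $\theta=1$, this is the linear rate of~\cite{shang} for all $\eta<1/L$ and without its Assumption~3. The next theorem removes the dependence of $m$ on the condition number.

\begin{theorem}[Short epochs]\label{thm:short}
Suppose Assumptions~\ref{as1} and~\ref{as2} hold.
\begin{enumerate}
\item[(i)] If $\eta L+8\theta\le2$ and $m\ge60$, then Start~L gives
\[
\Delta_s\le\Big(1-\min\Big\{\frac{\theta^2}5,\frac{\eta\mu m}{34}\Big\}\Big)^s\Big(\Delta_0+\frac{\theta^2}{\eta m}\|\tx^0-x^*\|^2\Big).
\]
\item[(ii)] If $\eta L+\theta<2$ and $m\ge2$, then Start~S gives $\Delta_s\le\big(1-\frac{\theta\lambda}{32}\min\{4,\eta\mu m\}\big)^s\Delta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By~\eqref{qg}, $P^+\le2Y+2\Delta/(\eta\mu)$. Together with~\eqref{C} and $\theta\le1/4$, this gives
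\[
\Gamma^+\le\frac12\Gamma+\frac32Y+\Sigma+\theta\Big(\frac m2+\frac2{\eta\mu}\Big)\Delta.
\]
Multiply by $\epsilon=\min\{\theta/4,\eta\mu m/16\}\le1/16$ and add~\eqref{pot}. The terms in $Y$ and $\Sigma$ are absorbed, and the new term in $\Delta$ is at most $\theta m\Delta/4$. Hence
\[
(1+\epsilon)\Gamma^++\Theta^+\le\Big(1+\frac\epsilon2\Big)\Gamma+\Theta-\frac{\theta m}4\Delta\le\Big(1-\frac{8\epsilon}{17}\Big)(1+\epsilon)\Gamma+\Big(1-\frac{\theta^2}5\Big)\Theta.
\]
Since $8\epsilon/17\ge\min\{\theta^2/5,\eta\mu m/34\}$, the quantity $(1+\epsilon)\Gamma+\Theta$ contracts by the stated factor. In the first epoch $\Gamma=\theta\|\tx^0-x^*\|^2/\eta$. Divide by $m(1+\theta)/\theta$ and use $\epsilon\le\theta$.

(ii) If $\Delta>0$, apply~\eqref{rec} with $\bar Q=\Delta/(\eta\mu)$. If $\Delta=0$, then $\Delta^+=0$ by monotonicity.
\end{proof}

\subsection{Mini-Batch Settings}
\begin{corollary}
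Let $n\ge2$ and let $f$ be $L_f$-smooth. Replace $f_i$ in each step by the average $f_I$ over a uniformly random set $I$ of $b$ indices. Then Theorems~\ref{thm:cvxL}--\ref{thm:short} hold with $L$ replaced by
\[
L_b=\delta_bL+(1-\delta_b)L_f,\qquad\delta_b=\frac{n-b}{(n-1)b}.
\]
\end{corollary}
\begin{proof}
We may assume $L_f\le L$. Redefine $V(x,y)=\E\|\nabla f_I(x)-\nabla f_I(y)\|^2/(2L_b)$. The variance formula for sampling without replacement gives
\[
2L_bV(x,y)=\frac{\delta_b}n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2+(1-\delta_b)\|\nabla f(x)-\nabla f(y)\|^2\le2L_bD(y,x).
\]
So~\eqref{basic} holds with $L_b$. The proofs use the components only through~\eqref{basic}, unbiasedness, and the fact that $V$ is a multiple of the mean squared gradient difference.
\end{proof}

\section{Divergence above the Threshold}
In place of experiments, we show that the condition $\eta L+\theta<2$ cannot be weakened to any larger constant, even for smooth problems.

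\begin{theorem}[Divergence]\label{thm:div}
Let $\theta\in(0,1]$ and $\eta L+\theta>2$. There are $\mu>0$, $\rho>1$ and $n_0$, depending only on $\eta,L,\theta$, with the following property. For every $n\ge n_0$ there are $L$-smooth, $\mu$-strongly convex functions $f_1,\ldots,f_n$ and a point $\tx^0\ne x^*$ such that, with $g\equiv0$, any $m\ge n_0$ and either starting rule,
\[
\Delta_s\ge\frac\mu2\rho^s\|\tx^0-x^*\|^2\qquad\text{for all }s.
\]
\end{theorem}

Averaging removes zero-mean noise, so the example has to turn noise into a systematic displacement. The noise caused by an inaccurate snapshot accumulates in a high-dimensional variable $y$ and presses on the wall of a cone. The wall pushes a low-dimensional variable $z$ outward, and this displacement survives averaging. Successive epochs use different walls and push $z$ in different directions.

\subsection{The Cycle of Snapshots}
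Index the standard basis $e_t$ of $\R^K$ by $t\in\mathbb{Z}/K\mathbb{Z}$. For $\gamma\in(0,1)$ and $z\ne0$, the equation $\zeta^2=\gamma\|\zeta e_t-z\|^2$ has exactly one positive root. Call it $\zeta_t(z)$, and put $u_t(z)=\zeta_t(z)e_t-z$. The following lemma is proved in Appendix~B.

\begin{lemma}[A stable growing cycle]\label{lem:cycle}
Let $\theta\in(0,1]$ and $1-\theta/2<\gamma<1$. There are $K\ge2$, $\rho>1$, $\varepsilon\in(0,1]$ and nonempty sets $\mathcal{Z}_t\subset\R^K\setminus\{0\}$ such that:
\begin{enumerate}
\item[(a)] $\langle u_t(z),u_{t'}(z')\rangle\le0$ whenever $t\ne t'$, $z\in\mathcal{Z}_t$ and $z'\in\mathcal{Z}_{t'}$;
\item[(b)] if $z\in\mathcal{Z}_t$ and $\|z'-z-\theta u_t(z)\|\le\varepsilon\|z\|$, then $z'\in\mathcal{Z}_{t+1}$ and $\|z'\|\ge\rho\|z\|$.
\end{enumerate}
\end{lemma}

\subsection{The Problem Instance}
Replacing $f_i$ by $\eta f_i$, we may assume $\eta=1$. Decreasing $L$ if necessary, we may assume $2-\theta<L\le2$. Fix $\gamma$, $h$ and $c$ with
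\[
2-\theta<2\gamma<h<L,\qquad\frac{2\sqrt\gamma}h<c<\frac1{\sqrt\gamma},
\]
and take $K,\rho,\varepsilon,\mathcal{Z}_t$ from Lemma~\ref{lem:cycle}. Put $\nu=(1-c\sqrt\gamma)/(1+c^2)\in(0,1)$. For $0<\delta\le1/2$, let $q=\sqrt{1-h^2\delta^2}$ and define $\mu$ and $\sigma$ by
\begin{equation}\label{balance}
\mu+\sigma=1-q,\qquad c\sigma=\sqrt\gamma\,(h\delta^2+\mu).
\end{equation}
Then
\[
\mu\Big(1+\frac{\sqrt\gamma}c\Big)=1-q-\frac{h\delta^2\sqrt\gamma}c\ge h\delta^2\Big(\frac h2-\frac{\sqrt\gamma}c\Big)>0,
\]
so $\mu$ and $\sigma$ are positive. Both are $\mathcal{O}(\delta^2)$. Put $\beta=\sigma/\nu$, and fix $\delta$ so small that
\begin{equation}\label{small}
h(1+\delta^2)+\beta+2\mu\le L.
\end{equation}
None of these constants depends on $n$ or $m$.

The variable is $x=(z,y)$, where $z\in\R^K$ and $y=(y_1,\ldots,y_n)\in(\R^K)^n$. For $\omega\in\R^n$ and $u\in\R^K$, write $\omega\otimes u=(\omega_1u,\ldots,\omega_nu)$. Let $\Omega$ be the set of unit vectors of $\R^n$ with nonnegative entries, and let $\mathbf{1}_i$ be the $i$-th basis vector of $\R^n$. Let $\mathcal{C}$ be the closed convex cone of all $x$ such that $\langle\mathbf{n},x\rangle\le0$ for every vector
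\begin{equation}\label{normal}
\mathbf{n}=(-c\|u\|e_t,\ \omega\otimes u),\qquad t\in\mathbb{Z}/K\mathbb{Z},\quad u\in u_t(\mathcal{Z}_t),\quad\omega\in\Omega.
\end{equation}
The components are
\[
f_i(x)=\frac h2\|\delta z-y_i\|^2+\frac\beta2\,\mathrm{dist}(x,\mathcal{C})^2+\frac\mu2\|x\|^2 .
\]
The middle term is convex and $\beta$-smooth, with gradient $\beta(x-\Pi_{\mathcal{C}}x)$, where $\Pi_{\mathcal{C}}$ is the projection onto $\mathcal{C}$. By~\eqref{small}, each $f_i$ is $\mu$-strongly convex and $(L-\mu)$-smooth. Also $x^*=0$, $F^*=0$ and $F(x)\ge\frac\mu2\|x\|^2$.

\begin{lemma}[Force of the wall]\label{lem:wall}
Let $t,u,\omega,\mathbf{n}$ be as in~\eqref{normal}, and let $\hat x=(\sqrt\gamma\|u\|e_t,\ \omega\otimes u)$. Then $\beta(\hat x-\Pi_{\mathcal{C}}\hat x)=\sigma\mathbf{n}$.
\end{lemma}
\begin{proof}
Since $c(\sqrt\gamma+c\nu)=1-\nu$, the point $p:=\hat x-\nu\mathbf{n}$ equals $(1-\nu)(\|u\|e_t/c,\ \omega\otimes u)$. Let $\mathbf{n}'$ be any vector of the form~\eqref{normal}, with data $t',u',\omega'$. Then
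\[
\frac{\langle\mathbf{n}',p\rangle}{1-\nu}=\langle\omega,\omega'\rangle\langle u,u'\rangle-\|u\|\|u'\|\langle e_t,e_{t'}\rangle\le0.
\]
For $t'=t$ this is the Cauchy--Schwarz inequality. For $t'\ne t$ it follows from Lemma~\ref{lem:cycle}(a) and $\langle\omega,\omega'\rangle\ge0$. Thus $p\in\mathcal{C}$, and the same formula shows $\langle\mathbf{n},p\rangle=0$. For every $x\in\mathcal{C}$ we get $\langle\hat x-p,x-p\rangle=\nu\langle\mathbf{n},x\rangle\le0$. So $p=\Pi_{\mathcal{C}}\hat x$, and $\beta\nu=\sigma$ finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:div}}
\begin{proof}
Put $M=1+2/(1-\sqrt\gamma)$. Call a snapshot $\tx=(\tz,\ty)$ and a starting point $x_0$ \emph{$t$-admissible} if
\[
\tz\in\mathcal{Z}_t,\qquad\|\tx\|\le M\|\tz\|,\qquad\|x_0\|\le M\|\tz\|.
\]
We condition on such a state and study one epoch. Below, $C$ denotes constants that do not depend on $n$, $m$ or the state. Write $u=u_t(\tz)$ and $\zeta=\zeta_t(\tz)=\sqrt\gamma\|u\|$. Since $\|u\|\le\zeta+\|\tz\|$, we have $\|u\|\le\|\tz\|/(1-\sqrt\gamma)$.

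\emph{Step 1: a reference trajectory.} Let $i_0,\ldots,i_{m-1}$ be the indices drawn in the epoch. Take any $\omega^0\in\Omega$ and define
\[
\omega^{k+1}=\frac{q\omega^k+h\delta\mathbf{1}_{i_k}}{\|q\omega^k+h\delta\mathbf{1}_{i_k}\|}\in\Omega,\qquad\hat x_k=(\zeta e_t,\ \omega^k\otimes u).
\]
Note that $\|\hat x_k\|\le2\|u\|\le(M-1)\|\tz\|$. The true iterates satisfy $x_{k+1}=U_{i_k}(x_k)$, where
\[
U_i(x)=x-\nabla f_i(x)+\nabla f_i(\tx)-\nabla f(\tx).
\]

Write $i=i_k$, $\omega=\omega^k$ and $\bar y=\frac1n\sum_j\ty_j$. The last two terms of $f_i$ do not depend on $i$, so their gradients at $\tx$ cancel in $U_i$. By Lemma~\ref{lem:wall} and $\zeta e_t-\tz=u$,
\[
\hat x_k-U_i(\hat x_k)=\big(h\delta^2\zeta e_t,\ -h\delta\mathbf{1}_i\otimes u\big)+\sigma\big(-c\|u\|e_t,\ \omega\otimes u\big)+\mu\hat x_k+\mathbf{e},
\]
where
\[
\mathbf{e}=h\Big(\delta(\ty_i-\bar y-\omega_iu),\ \ \mathbf{1}_i\otimes(\omega_iu-\ty_i)-\frac1n(\delta\tz-\ty_j)_{j=1}^n\Big).
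\]
The relations~\eqref{balance} say that $c\sigma\|u\|=(h\delta^2+\mu)\zeta$ and $1-\mu-\sigma=q$. Hence
\[
U_i(\hat x_k)=\big(\zeta e_t,\ (q\omega+h\delta\mathbf{1}_i)\otimes u\big)-\mathbf{e}.
\]
We have $\|q\omega+h\delta\mathbf{1}_i\|^2=1+2qh\delta\omega_i\in[1,(1+\omega_i)^2]$. Therefore $\|U_i(\hat x_k)-\hat x_{k+1}\|\le\omega_i\|u\|+\|\mathbf{e}\|$.

The index $i$ is uniform and independent of $\omega$. So $\E\omega_i\le1/\sqrt n$ and $\|\bar y\|\le\E\|\ty_i\|\le\|\ty\|/\sqrt n$. Also $\frac1n\|(\delta\tz-\ty_j)_j\|\le(\|\tz\|+\|\ty\|)/\sqrt n$. It follows that
\begin{equation}\label{defect}
\E\|U_{i_k}(\hat x_k)-\hat x_{k+1}\|\le C\|\tz\|/\sqrt n.
\end{equation}

\emph{Step 2: the iterates follow the reference.} A unit gradient step on a $\mu$-strongly convex, $L'$-smooth function is Lipschitz with constant $\max\{|1-\mu|,|1-L'|\}$. Here $\mu\le L'=L-\mu\le2-\mu$, so each $U_i$ is $(1-\mu)$-Lipschitz. With~\eqref{defect}, this gives
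\[
\E\|x_k-\hat x_k\|\le\Big(2M(1-\mu)^k+\frac C{\mu\sqrt n}\Big)\|\tz\|.
\]
Since $(1-\mu)^m\le1/(\mu m)$ and $\sum_{k\ge1}(1-\mu)^k\le1/\mu$,
\[
\E\Big[\|x_m-\hat x_m\|+\frac1m\sum_{k=1}^m\|x_k-\hat x_k\|\Big]\le C\Big(\frac1m+\frac1{\sqrt n}\Big)\|\tz\|.
\]
Choose $n_0$ so that $C(1/n_0+1/\sqrt{n_0})\le\varepsilon(1-1/\rho)$. For $n,m\ge n_0$, Markov's inequality shows that the bracket is at most $\varepsilon\|\tz\|$ with probability at least $1/\rho$.

\emph{Step 3: growth.} Suppose this event occurs, and let $\tx^+=(\tz^+,\ty^+)$ be the new snapshot. Every $\hat x_k$ has first block $\zeta e_t$, and $(1-\theta)\tz+\theta\zeta e_t=\tz+\theta u$. So $\|\tz^+-\tz-\theta u\|\le\varepsilon\|\tz\|$. Lemma~\ref{lem:cycle}(b) gives $\tz^+\in\mathcal{Z}_{t+1}$ and $\|\tz^+\|\ge\rho\|\tz\|$.

Both $x_m$ and the epoch average have norm at most $(M-1+\varepsilon)\|\tz\|\le M\|\tz\|$. Hence $\|x_m\|$ and $\|\tx^+\|$ are at most $M\|\tz^+\|$. The next state is thus $(t+1)$-admissible under either starting rule.

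Start from $\tx^0=(\tz^0,0)$ with $\tz^0\in\mathcal{Z}_0$. By induction, $\|\tx^s\|\ge\rho^s\|\tx^0\|$ with probability at least $\rho^{-s}$. Therefore $\Delta_s\ge\frac\mu2\rho^{-s}\rho^{2s}\|\tx^0\|^2$.
\end{proof}

\section{Conclusions}
With long epochs, VR-SGD with relaxation $\theta$ has the exact worst-case learning-rate threshold $(2-\theta)/L$. For the original method the threshold is $1/L$, five times the range proved in~\cite{shang}. Relaxing the snapshot extends the guarantee to every $\eta<2/L$, also with short epochs and without strong convexity, and no choice of $\theta$ goes further.

We leave two cases open. One is the boundary $\eta L+\theta=2$ itself. The other is the exact threshold for Start~L when the epochs are short or $F$ is not strongly convex. There our sufficient condition is $\eta L+8\theta\le2$, which excludes $\theta=1$.

\section*{Appendix A: Proof of Lemma~\ref{lem:dist}}
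\begin{proof}
Put $\epsilon=(2-a)/8\in(0,1/4)$. By optimality of $x^*$,
\[
B(y):=F(y)-F^*-D(y,x^*)=g(y)-g(x^*)+\langle\nabla f(x^*),y-x^*\rangle\ge0.
\]
In particular $V(w,x^*)\le F(w)-F^*$. Write $x=x_k$, $x^+=x_{k+1}$ and $p=v-\nabla f(x^*)$, where $v$ is the estimator~\eqref{est} at $x$. Lemma~\ref{lem:3pt} with $u=x^*$ and Young's inequality give
\[
N(x^+-x^*)+B(x^+)+\epsilon N(x^+-x)\le N(x-x^*)+\langle p,x^*-x\rangle+\frac\eta{2(1-\epsilon)}\|p\|^2 .
\]
Let $\bar D=D(x,x^*)+D(x^*,x)$. Then $\E_k\langle p,x^*-x\rangle=-\bar D$ and $V(x,x^*)\le\bar D/2$. The vector $p$ is $\nabla f_i(x)-\nabla f_i(x^*)$ minus the centered version of $\nabla f_i(w)-\nabla f_i(x^*)$. Since $a=2-8\epsilon$,
\[
\frac\eta{2(1-\epsilon)}\E_k\|p\|^2\le\frac{aV(x,x^*)}{(1-\epsilon)^2}+\frac{aV(w,x^*)}{\epsilon(1-\epsilon)}\le(1-2\epsilon)\bar D+\frac2\epsilon[F(w)-F^*].
\]
Hence
\[
\E_k\big[N(x^+-x^*)+B(x^+)+\epsilon N(x^+-x)\big]+2\epsilon D(x,x^*)\le N(x-x^*)+\frac2\epsilon[F(w)-F^*].
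\]
By~\eqref{basic} and Young's inequality,
\[
D(x^+,x^*)=D(x,x^*)+\langle\nabla f(x)-\nabla f(x^*),x^+-x\rangle+D(x^+,x)\le2D(x,x^*)+4N(x^+-x).
\]
With~\eqref{qg}, this shows that
\[
B(x^+)+\epsilon N(x^+-x)+2\epsilon D(x,x^*)\ge\frac\epsilon4[F(x^+)-F^*]\ge cN(x^+-x^*),
\]
where $c=\epsilon\eta\mu/4$. So $(1+c)\E N(x_{k+1}-x^*)\le\E N(x_k-x^*)+2\Delta/\epsilon$. Iterating gives $P^+\le(1+c)^{-m}P+2\Delta/(\epsilon c)$, which is the claim.
\end{proof}

\section*{Appendix B: Proof of Lemma~\ref{lem:cycle}}
\begin{proof}
The maps $\zeta_t$ and $u_t$ are positively homogeneous, and our sets $\mathcal{Z}_t$ will be closed under positive scaling. It therefore suffices to consider unit vectors $z$.

Put $\tau=z_t$. Then $\zeta_t(z)=\psi(\tau)$, the positive root of $\psi^2=\gamma(\psi^2-2\psi\tau+1)$. The vector $z+\theta u_t(z)=(1-\theta)z+\theta\psi(\tau)e_t$ has norm $\varrho(\tau)$, where
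\[
\varrho(\tau)^2=(1-\theta)^2+2\theta(1-\theta)\psi(\tau)\tau+\theta^2\psi(\tau)^2 .
\]
The functions $\psi$ and $\varrho$ are smooth near $0$ and do not depend on $K$. Write $\psi_0=\psi(0)$ and $\varrho_0=\varrho(0)$. The hypothesis on $\gamma$ gives
\begin{equation}\label{growth}
\psi_0^2=\frac\gamma{1-\gamma}>\frac{2-\theta}\theta,\qquad\text{and hence}\qquad\varrho_0^2>(1-\theta)^2+\theta(2-\theta)=1.
\end{equation}
Let $r=(1-\theta)/\varrho_0$ and $b=\theta\psi_0/\varrho_0$, so that $r^2+b^2=1$. For small $\tau$, the normalized successor of $z$ is
\begin{equation}\label{succ}
z^\sharp:=\frac{z+\theta u_t(z)}{\varrho(\tau)}=(r+\mathcal{O}(|\tau|))\,z+(b+\mathcal{O}(|\tau|))\,e_t .
\end{equation}
For~(b), it is enough to show two things for all unit $z\in\mathcal{Z}_t$: that $\varrho(\tau)\ge(1+\varrho_0)/2$, and that $z^\sharp$ satisfies the inequalities defining $\mathcal{Z}_{t+1}$ with a positive margin independent of $z$. Then~(b) holds with $\rho=(3+\varrho_0)/4$ and a small enough $\varepsilon$.

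\emph{Case $\theta=1$.} Take $K=2$. Let $\mathcal{Z}_t$ consist of the nonzero $z$ whose normalization is within a small distance $\xi$ of $e_{t-1}$. Then $|\tau|\le\xi$ and $z^\sharp=e_t$, which is the center of $\mathcal{Z}_{t+1}$. This proves~(b). Since $\langle u_0(e_1),u_1(e_0)\rangle=-2\psi_0<0$, property~(a) holds by continuity for small $\xi$.

\emph{Case $\theta<1$.} Now $0<r<1$. Fix $\bar r\in(r,1)$ and put $\xi=r^{3K/4}$. Let $\mathcal{Z}_t$ consist of the positive multiples of the unit vectors $z$ with
\begin{equation}\label{box}
|z_{t-k}-br^{k-1}|\le\xi\bar r^{\,k},\qquad k=1,\ldots,K.
\end{equation}
All asymptotic notation below refers to $K\to\infty$ and is uniform in $z$ and $k$. The vector $\sum_{k=1}^Kbr^{k-1}e_{t-k}$ has squared norm $1-r^{2K}$. So for large $K$ its normalization satisfies~\eqref{box}, and $\mathcal{Z}_t$ is nonempty.

For a unit $z\in\mathcal{Z}_t$, the case $k=K$ of~\eqref{box} gives $|\tau|\le r^{K-1}+\xi\bar r^K=o(\xi)$. In particular $\varrho(\tau)\to\varrho_0$. Also $|z_{t-k}|\le2\bar r^{\,k-1}$. By~\eqref{succ},
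\[
|z^\sharp_t-b|=o(\xi),\qquad|z^\sharp_{t-k}-br^k|\le r\xi\bar r^{\,k}+o(\xi)\bar r^{\,k-1}\quad(1\le k\le K-1).
\]
The bounds required for $\mathcal{Z}_{t+1}$ are $\xi\bar r$ and $\xi\bar r^{\,k+1}$, respectively. As $r<\bar r$, they hold with a uniform positive margin for any fixed large $K$. This proves~(b).

For~(a), put $\alpha_0=\psi_0$ and $\alpha_k=-br^{k-1}$ for $1\le k\le K-1$, and let $u_t^\circ=\sum_{k=0}^{K-1}\alpha_ke_{t-k}$. These vectors have norm at most $\psi_0+1$. By~\eqref{box}, $\|u_t(z)-u_t^\circ\|=\mathcal{O}(\xi)$ for unit $z\in\mathcal{Z}_t$. For $1\le l\le K-1$ we have $\langle u_t^\circ,u_{t+l}^\circ\rangle=\Lambda(l)+\Lambda(K-l)$, where
\[
\Lambda(l):=\sum_{k=0}^{K-1-l}\alpha_k\alpha_{k+l}\le-\psi_0br^{l-1}+\frac{b^2r^l}{1-r^2}=-(\psi_0b-r)r^{l-1}.
\]
By~\eqref{growth}, $\psi_0b-r=(\theta\psi_0^2-1+\theta)/\varrho_0>1/\varrho_0$. One of $l$ and $K-l$ is at most $K/2$. Therefore, for unit vectors $z\in\mathcal{Z}_t$ and $z'\in\mathcal{Z}_{t+l}$,
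\[
\langle u_t(z),u_{t+l}(z')\rangle\le-\frac{r^{K/2}}{\varrho_0}+\mathcal{O}(r^{3K/4}),
\]
which is negative for large $K$.
\end{proof}

\end{document}
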